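# The Minimum Data Rate of Predictor-Based Consensus Depends on the Arithmetic of the Coupling Weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies how much communication $N$ linear agents need for consensus when each agent is driven by weighted differences of predicted states, and each prediction is computed from its sender's broadcasts alone. The model is exact and the gain is stabilizing. The predictor, the triggering rule and the coding may be any deterministic rules that make the prediction errors decay at a given exponential rate, slower than that of the continuous protocol. Let $h$ be the data rate that a single agent would need for this decay. For a leader attached with weight $g$ to a directed ring with unit weights, the minimum long-run rate per agent tends, as the ring grows, to $(2+1/d)h$ if $g$ is an algebraic integer of degree $d$, and to $2h$ for every other $g>0$. For networks with a leader, rational weights and no cycle of length two, the minimum total rate is $(2N-1)h$ if and only if, in each strongly connected component, the numerators of the cycle gains share a prime factor. Large undirected grids with unit weights need at least $(2+\kappa)h$ per agent for an absolute $\kappa>0$, although an arbitrarily small change of the weights brings the minimum below $2h$.

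**Key Words:** Multi-agent systems, Consensus, Predictor, Event-triggered communication, Data-rate theorem

## 1 Introduction

Consensus was first studied under continuous communication. Integrators on directed graphs were treated in [1], and general linear agents in [2]. Event-triggered strategies were introduced to save communication. State-dependent triggers were designed in [3], and decaying thresholds in [4]. General linear agents on directed graphs were handled in [5], where each agent extrapolates the last broadcasts of its neighbors in open loop. Liu, Sun, Dou and Chen [6] added a prediction of the control input and observed far fewer events in simulation. Each of their events carries $N$ state vectors, however, so the event count does not show how much communication is saved. Guarantees on average communication rates are listed as missing in the survey [7].

For a single control loop, the minimum rate is given by the data-rate theorem [8,9], and the information carried by event times was accounted for in [10]. For networks, coders that give all receivers the same estimate of the sender were studied in [11]. One bit per step was shown to suffice for integrators in [12], and finite rates were obtained for general linear agents in [13] and for oscillators in [14]. These are sufficient rates for particular coders. They do not say how much the best possible predictor can save.

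In this paper, the control law and the exponential threshold of [5,6] are kept, and the total rate is minimized over all deterministic predictors, triggers and coders. Each agent's broadcasts must reveal both the consensus trajectory and the accumulated effect of its prediction on the control inputs. This gives a baseline of $(2N-1)h$. The main results show that number theory decides whether the baseline can be reached and how large the excess is. The asymptotic excess is found exactly for a leader attached to a directed ring, for every real attachment weight. A necessary and sufficient condition for zero excess is proved for networks with a leader, rational weights and no cycle of length two. For undirected grids with unit weights, the excess is shown to grow at least in proportion to $N$. The lower bounds also cover event-triggered schemes that encode information in their timing.

The closest phenomenon known to the author is the discontinuity of the degrees of freedom of interference channels at rational gains, found by Etkin and Ordentlich [15]. Several tools are borrowed. Alphabets that are almost closed under given multipliers come from real interference alignment [16]. Solving equations from the lowest digit upward is $p$-adic lifting [17], and the covering argument follows [18]. The converse uses directed information [19], and Lemma 10 was suggested by the relation between valuations and colorings of projective planes [20].

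Section 2 fixes the notation. Section 3 states the problem and constructs the protocols. Section 4 presents the theorems and the lower bounds. Examples are given in Section 5 and conclusions in Section 6.

## 2 Notation and graph theory

The symbol $\log$ denotes the binary logarithm, $H$ the Shannon entropy, $I(\cdot\,;\cdot)$ the mutual information and $\mathbf 1$ the vector of ones. Sums of sets are taken elementwise. An *algebraic integer* is a root of a monic integer polynomial, and its degree is the least degree of such a polynomial. For $\gamma\ne0$, the number $1/\gamma$ is an algebraic integer exactly when $1/\gamma\in\mathbb Z[\gamma]$. The exponent of a prime $p$ in a rational number is denoted by $\nu_p$.

The $N\ge2$ agents form a weighted directed graph $\mathcal G$ without self-loops. Agent $i$ *hears* agent $j$ if $a_{ij}>0$. The Laplacian $L$ has entries $l_{ii}=\sum_ja_{ij}$ and $l_{ij}=-a_{ij}$ for $j\neq i$. The countable field generated by the weights is $\mathbb K$.

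A *root* is an agent whose information can reach all others, and a *leader* is a root that hears nobody. If a root $r$ exists, then $\ker L$ is spanned by $\mathbf 1$, and there is $\pi\ge0$ with $\pi^TL=0$, $\pi^T\mathbf 1=1$ and $\pi_r>0$. Deleting row and column $r$ from $L$ then leaves a nonsingular matrix. A *component* always means a strongly connected component.

A *cycle* is a sequence of at least two distinct agents in which each hears the next and the last hears the first. Its *gain* is the product of the numbers $p_{ij}=a_{ij}/l_{ii}$ along it. A component is *liftable* if no integer polynomial with zero constant term takes the value $1$ at its cycle gains. A component without cycles is liftable. A component with one cycle, of gain $\gamma$, is liftable exactly when $1/\gamma$ is not an algebraic integer.

The *pinned ring* $\mathcal C_n(g)$ has a leader $0$ and followers $1,\dots,n$, where $n\ge2$. Follower $i\ge2$ hears $i-1$, and follower $1$ hears $n$, all with weight $1$. Follower $1$ also hears the leader, with weight $g>0$. The only cycle has gain $1/(1+g)$.

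## 3 Design of the predictor-based consensus protocol

The agents and the protocol are those of [5,6]:

$$
\dot x_i=Ax_i+Bu_i,\qquad u_i=K\sum_j a_{ij}(\hat x_i-\hat x_j). \tag{1}
$$

The predictions must stay within the threshold

$$
\|\hat x_i(t)-x_i(t)\|\le c_1e^{-\alpha t},\qquad t\ge0. \tag{2}
$$

With the eigenvalues of $A$ counted with multiplicity, put

$$
h=\frac1{\ln2}\sum_{\lambda}\max\{0,\operatorname{Re}\lambda+\alpha\}.
$$

**Assumption 1.** The graph has a root, $\alpha>0$, $h>0$, and $A+\alpha I+\lambda BK$ is Hurwitz for every nonzero eigenvalue $\lambda$ of $L$.

Apart from $h>0$, these are the conditions of [6]. If $(A+\alpha I,B)$ is stabilizable, the Riccati design recalled there provides such a $K$ for every graph with a root. Assumption 1 is in force throughout.

**Definition 1.** A *scheme* consists of deterministic rules of the following kind, which may depend on $A,B,K,L,\alpha$.

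1. Whether agent $i$ broadcasts at time $t$, and what it sends, is a function of $t$, $x_i(0)$ and the messages heard strictly before $t$, including their instants.
2. The prediction $\hat x_i(t)$ is a function of $t$ and the *record* $M_i(t)$, which lists the instants and contents of the broadcasts of agent $i$ up to $t$.

For all initial states with $\|x_i(0)\|\le1$, the rules must give a unique non-Zeno execution with piecewise continuous predictions, and (2) must hold with a common constant $c_1$. If $\mathcal M_i(t)$ is the set of possible records, define

$$
R_i=\limsup_{t\to\infty}\frac{\log|\mathcal M_i(t)|}{t},\qquad R^*=\inf_{\text{schemes}}\sum_iR_i .
$$

**Remark 1.** An agent can reconstruct its own state from the data in item 1, so every trigger that monitors this state is covered. Suppose events occur on a clock of period $\tau$, carry $\ell$ bits each, and number at most $ft+o(t)$ by time $t$ in the worst case, with $f\tau\le1/2$. Counting records as in [10] gives $R_i\le f\ell+H_2(f\tau)/\tau$, where $H_2$ is the binary entropy. Thus lower bounds on rates are also lower bounds on event frequencies.

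**Remark 2.** Prescribing $c_1>0$ does not change $R^*$. Let the agents broadcast their initial states, rounded within $\epsilon$, and relay these values during $(0,\epsilon)$. For the rounded states, use constant predictions until time $\epsilon$ and exact simulation of the closed loop afterwards, in the spirit of [6]. Superpose the given scheme, scaled by $\epsilon$, for the rounding errors. This adds finitely many bits and makes the errors $O(\epsilon)e^{-\alpha t}$.

The protocols are built from solutions of a static problem.

**Definition 2.** Let $F\subset\mathbb R$ be finite with $0,1\in F$, and let agent $i$ hold an arbitrary $q_i\in F$. An *exchange* has a fixed finite number of rounds. In each round, every agent broadcasts a symbol that depends on its input and on the symbols it heard in earlier rounds. The string sent by agent $i$ must by itself determine numbers $\xi$ and $y_i$ such that

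$$
Ly=q-\xi\mathbf 1. \tag{3}
$$

If agent $i$ can produce $W_i$ different strings, the *cost* of the exchange is $\sum_i\log W_i/\log|F|$.

**Lemma 1** ([21]). *Let $\mathcal R$ be a Noetherian local domain that is not a field. Every finitely generated extension of its fraction field has a discrete valuation that is nonnegative on $\mathcal R$ and positive on its maximal ideal.*

**Lemma 2.** *For every finite $C\subset\mathbb K$ and $\epsilon>0$, there is a finite $F\subset\mathbb K$ containing $0,1$ such that $|c_1F+\dots+c_NF|\le|F|^{1+\epsilon}$ for all $c_1,\dots,c_N\in C$.*

*Proof.* Assume $0,1\in C$. Put $F_0=\{0,1\}$, and let $F_{k+1}$ be the union of all sets $c_1F_k+\dots+c_NF_k$. Each element of $F_k$ is a polynomial in $C$ of degree at most $k$, with integer coefficients in $[0,N^k]$. Hence $\log|F_k|$ grows at most polynomially, and it cannot increase by the factor $1+\epsilon$ at every step. ∎

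**Lemma 3.** *Let $F\subset\mathbb R$ be finite with $0,1\in F$, and let $s\ge1$. The implied constants below depend only on $F$.*

*(a) There are $t_1,\dots,t_s=O(1)$ such that $\sum_lt_lF$ contains at least $|F|^s/2$ points whose mutual distances modulo $1$ are at least $\delta=|F|^{-s}/4$.*

*(b) There are $m=s+O(\log(s+1))$ numbers $t_l$ such that $\sum_lt_lF$ comes within $|F|^{-s}$ of every point of $[-1,1]$.*

*Proof.* Let $\eta$ be the smallest gap in $F$, and choose the $t_l$ independently and uniformly in $[0,1/\eta]$. Take two distinct tuples in $F^s$, and condition on all $t_l$ except one at which they differ. The difference of their sums is then uniform on an interval of length at least $1$. It lies within $\delta$ of an integer with probability at most $4\delta$. Some choice therefore has at most $|F|^s/2$ close pairs. Deleting one tuple from each pair proves (a).

The arcs of length $\delta$ centered at these points cover at least $1/8$ of $\mathbb R/\mathbb Z$. If a set $U$ misses measure $u$, then $U\cup(U+t)$ misses measure $u^2$ on average over $t\in[0,1]$. Since $0,1\in F$, adding $O(\log(s+1))$ terms makes the missed measure smaller than $\delta$. Every point is then within $\delta$ of a sum modulo $1$. The integer correction is $O(s)$, so it is a subset sum of $1,2,\dots,2^{k-1},-2^k$ with $k=O(\log(s+1))$. This proves (b). ∎

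**Lemma 4.** *If there is an exchange of cost $\beta$, then $R^*\le\beta h$.*

*Proof.* Let $E$ be the invariant subspace of $A$ for the eigenvalues with $\operatorname{Re}\lambda\ge-\alpha$, and let $\Pi$ be the spectral projection onto $E$. For a large period $T$, put $\Phi=e^{(A+\alpha I)T}|_E$ and $\varrho=\|\Pi\|$.

The singular values of $\Phi$ are at least $T^{-O(1)}$, and their product is $2^{hT}$. Apply Lemma 3(b) on each axis of the image under $\Phi$ of the ball of radius $\varrho$. This gives $v_1,\dots,v_m\in E$ such that $\sum_lv_lF$ comes within $\varrho$ of every point of that image, and

$$
m\log|F|=hT+O(\log T).
$$

Agent $i$ starts from $\rho_i^0=\Pi x_i(0)$ and chooses $q_i^k\in\sum_lv_lF$ recursively so that

$$
\rho_i^k=\Phi\rho_i^{k-1}-q_i^k,\qquad\|\rho_i^k\|\le\varrho .
$$

During $((k-1)T,kT)$, the agents run $m$ copies of the exchange on the coefficients of the $q_i^k$. By linearity, the record of agent $i$ then determines vectors $\xi^k,y_i^k\in E$, bounded uniformly in $k$, with $\sum_jl_{ij}y_j^k=q_i^k-\xi^k$.

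The pair $(A|_E,\Pi BK)$ is controllable, because an uncontrollable eigenvalue would also be an eigenvalue of every $A+\lambda BK$. Hence there is a continuous matrix function $\Psi$ with

$$
\int_0^Te^{-As}\Pi BK\Psi(s)\,ds=-I_E .
$$

With $y_i^0=0$, the predictor on $[kT,(k+1)T)$ is

$$
\hat x_i(t)=e^{At}\sum_{l=1}^k\Phi^{-l}\xi^l+e^{-\alpha kT}\Psi(t-kT)y_i^k. \tag{4}
$$

The first term is common to all agents and cancels in (1), so $u_i=O(e^{-\alpha t})$. For $k\ge1$, the vector $e^{-At}\Pi x_i$ changes by $-\Phi^{-k}(q_i^k-\xi^k)$ over this interval. At $t=(k+1)T$ it therefore equals

$$
\Phi^{-k}\rho_i^k+\sum_{l=1}^k\Phi^{-l}\xi^l .
$$

Thus $\Pi x_i-\hat x_i=O(e^{-\alpha t})$ at the multiples of $T$, and the bound on $u_i$ extends this to all $t$. The remaining eigenvalues of $A$ have real parts below $-\alpha$, so $(I-\Pi)x_i=O(e^{-\alpha t})$. This proves (2).

Finally, $R_i\le m\log W_i/T$. Summing and letting $T\to\infty$ gives the claim. ∎

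**Lemma 5.** *If all components of $\mathcal G-r$ are liftable for some root $r$, then $R^*\le(2N-1)h$.*

*Proof.* Let $G$ be $L$ without row and column $r$. Define $\bar y$ by $\bar y_r=0$ and

$$
\bar y_i=q_i/l_{ii}+\sum_jp_{ij}\bar y_j,\qquad i\ne r. \tag{5}
$$

Choose $F$ by Lemma 2 for the entries of $G^{-1}$ and $\pi$. Then each $\bar y_i$, and also $\xi=\pi^Tq$, takes at most $|F|^{1+\epsilon}$ values.

Process the components of $\mathcal G-r$ so that each comes after those it hears. An agent that forms a component by itself computes (5) and broadcasts the result.

In a larger component $S$, the cycle gains generate a proper ideal of the ring that they generate over $\mathbb Z$. Localize at a maximal ideal containing them and apply Lemma 1. This gives a discrete valuation $\nu$ on $\mathbb K$ that is positive on every cycle gain of $S$. Let $m_{i,0}$ be a common integer lower bound for $\nu$ on all possible values of the $\bar y_j$, and put

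$$
m_{i,k+1}=\min\{\nu(p_{ij})+m_{j,k}:\ j\in S,\ a_{ij}>0\}.
$$

In round $k$, agent $i$ broadcasts the class of $\bar y_i$ modulo the additive group $\{z:\nu(z)\ge m_{i,k}\}$. For $k=0$ this class is zero. For larger $k$, equation (5) determines it from the preceding classes and the values already broadcast outside $S$.

A walk of length $k$ splits into a path and at least $k/N-1$ cycles, so $m_{i,k}\to\infty$. After a fixed number of rounds, the class identifies $\bar y_i$ among its finitely many values. Every symbol sent by agent $i$ so far is a function of $\bar y_i$.

Since $\pi^TL\bar y=0$, the root can compute $\xi=\pi_r(q_r+\sum_ja_{rj}\bar y_j)$. It broadcasts $\xi$, and every agent repeats it. Put $y_r=0$ and $y_i=\bar y_i-\xi(G^{-1}\mathbf 1)_i$ for $i\ne r$. Then (3) holds in every row other than $r$, and multiplication by $\pi^T$ gives row $r$.

The string of the root is a function of $\xi$, and every other string is a function of $(\bar y_i,\xi)$. The cost is at most $(2N-1)(1+\epsilon)$, and Lemma 4 applies. ∎

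**Lemma 6.** *If $g$ is an algebraic integer of degree $d$, then $R^*\le\big(2n+1+(n-1)/d\big)h$ on $\mathcal C_n(g)$.*

*Proof.* Put $\sigma_1=0$ and $\sigma_i=q_2+\dots+q_i$. For the solution of (5), the numbers $z_i=g\bar y_i$ satisfy

$$
z_i=q_1+\sigma_n+g\sigma_i . \tag{6}
$$

Write $z^{(s)}$ for the coefficient of $g^s$ in the basis $1,g,\dots,g^{d-1}$ of $\mathbb Z[g]$. Let $F$ consist of the elements whose coefficients have modulus at most $\Lambda$. In a preliminary lap, agents $2,\dots,n$ successively broadcast $\sigma_i^{(d-1)}$.

One further lap is made for each $s=d-1,\dots,0$. At its start, agent $1$ knows $\sigma_n^{(s)}$ and broadcasts $z_1^{(s)}$. The others successively broadcast $z_i^{(s)}=z_{i-1}^{(s)}+(gq_i)^{(s)}$. If $s\ge1$, agent $1$ then learns

$$
z_n^{(s)}-z_1^{(s)}=\sigma_n^{(s-1)}+(g^d)^{(s)}\sigma_n^{(d-1)},
$$

so it can start the next lap. At the end, $\xi=q_0$ is relayed and $y$ is formed as in Lemma 5.

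Besides $\xi$, agent $1$ sends $d$ integers and each other follower sends $d+1$. For fixed $n$ and $g$, all of them are $O(\Lambda)$, while $|F|=(2\Lambda+1)^d$. Let $\Lambda\to\infty$ and apply Lemma 4. ∎

These schemes broadcast on periodic schedules, so Zeno behavior does not occur.

## 4 Analysis of the minimum data rate

The main results are the following.

**Theorem 1.** *Let Assumption 1 hold.*

*(a) $R^*\ge(2N-1)h$. Equality holds if all components of $\mathcal G-r$ are liftable for some root $r$.*

*(b) If there is a leader, and some cycle of length at least three has a gain whose reciprocal is an algebraic integer, then $R^*>(2N-1)h$.*

*(c) Suppose there is a leader, the weights are rational and no cycle has length two. Then $R^*=(2N-1)h$ if and only if each component has a prime that divides the numerators, in lowest terms, of all its cycle gains.*

**Theorem 2.** *Fix $g>0$, and let Assumption 1 hold on each $\mathcal C_n(g)$, with $K$ allowed to depend on $n$. Then*

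$$
\lim_{n\to\infty}\frac{R^*}{nh}=
\begin{cases}
2+\dfrac1d & \text{if $g$ is an algebraic integer of degree $d$,}\\[2mm]
2 & \text{otherwise.}
\end{cases}
$$

*In the second case, $R^*=(2n+1)h$ for every $n$.*

**Theorem 3.** *There are absolute constants $\kappa>0$ and $N_0$ such that, under Assumption 1, every undirected square grid with unit weights and $N\ge N_0$ agents has $R^*\ge(2+\kappa)Nh$.*

The proofs first turn a scheme into a function on linear subspaces, and then use only linear algebra and averaging.

Fix a root $r$ and a scheme with finite rates. Let $E_+$ be the invariant subspace of $A$ for $\operatorname{Re}\lambda>-\alpha$. Consider the initial states

$$
x_i(0)=\zeta+\sum_jl_{ij}y_j,\qquad \zeta,y_j\in\mathcal B, \tag{7}
$$

where $\mathcal B\subset E_+$ is a ball about $0$, small enough that $\|x_i(0)\|\le1$.

**Lemma 7.** *For all large $t$, there are a finite set $Z\subset\mathcal B$, with $b:=\log|Z|=ht+o(t)$, and a point $\zeta\in Z$ with the following properties. Let $y_r=0$, let the other $y_i$ be independent and uniform on $Z$, and write $M_i=M_i(t)$. Then:*

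*(a) $H(M_i)\le(R_i/h-1+o(1))b$.*

*(b) The pair $(M_i,M_r)$ determines $y_i$. If the weights are rational, every pair $(M_i,M_j)$ determines $y_i-y_j$.*

*(c) Each fixed $\mathbb K$-linear combination of the $y_i$ has entropy at most $(1+o(1))b$.*

*Proof.* Put $\delta=x-\mathbf 1\otimes e^{At}\zeta$. Then $(\pi^T\otimes I)\delta=0$ and

$$
\dot\delta=(I\otimes A+L\otimes BK)\delta+(L\otimes BK)(\hat x-x).
$$

Assumption 1 and (2) give $\delta=O(e^{-\alpha t})$, uniformly over (7). The vector

$$
z_i(t)=\int_0^te^{A(t-s)}BK\hat x_i(s)\,ds
$$

is a function of $M_i$, and (1) gives $\delta_i=\sum_jl_{ij}(z_j+e^{At}y_j)$. Since $\ker L$ is spanned by $\mathbf 1$,

$$
\hat x_i-e^{At}\zeta=O(e^{-\alpha t}),\qquad z_i-z_j+e^{At}(y_i-y_j)=O(e^{-\alpha t}).
$$

Let $\Phi_t=e^{(A+\alpha I)t}|_{E_+}$. For some constant $c$, the record $M_i$ thus confines $\Phi_t\zeta$ to a set of diameter $c$. The pair $(M_i,M_j)$ does the same for $\Phi_t(y_i-y_j)$.

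The ellipsoid $\Phi_t\mathcal B$ contains a centered box whose sides grow exponentially and whose volume is a constant times $2^{ht}$. For rational weights, let $\Phi_tZ$ be the part of the cubic lattice of spacing $2c$, aligned with the box, that lies in the box. Then (b) and (c) are immediate.

For other weights, fix a finite $C\subset\mathbb K$ and $\epsilon>0$, and take $F$ from Lemma 2. On each axis of the box, place the separated set of Lemma 3(a), dilated by $8c|F|^s$. Its extent is $O(s|F|^s)$, so it fits for an $s$ with $s\log|F|=\log(\text{side length})-O(\log t)$. Let $\Phi_tZ$ be the product of these sets. It is $2c$-separated, which gives (b), and $\log|Z|=ht+o(t)$. A combination with coefficients in $C$ takes at most $|F|^{(1+\epsilon)s}$ values on each axis. Letting $C$ exhaust $\mathbb K$ and $\epsilon\to0$, slowly enough as $t\to\infty$, gives (c).

Let $n_i(\zeta)$ count the records of agent $i$ that occur with a given $\zeta\in Z$. Different points $\zeta$ give different records, so $\sum_\zeta n_i(\zeta)\le|\mathcal M_i(t)|$. By averaging, some $\zeta$ has $n_i(\zeta)\le N|\mathcal M_i(t)|/|Z|$ for all $i$. This proves (a). ∎

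The random execution in Lemma 7 will be called an *experiment*. Let $S$ be a set of agents. Let $\partial$ be a nonempty set of other agents that contains every outside agent heard by $S$. Assume that either $\partial=\{r\}$ or the weights are rational. Let $\Omega$ be the list of records of $\partial$, fix $j_0\in\partial$, and put

$$
Y_i=y_i-y_{j_0},\qquad Q_i=\sum_{j\in S}l_{ij}Y_j,\qquad i\in S .
$$

By Lemma 7(b) and (7), the pair $(M_i,\Omega)$ determines $Y_i$, and $(Q_i,\Omega)$ determines $x_i(0)$.

A *form* is a formal $\mathbb K$-linear combination of the $Y_i$. Inside an entropy, a space of forms stands for the values of all its members.

**Definition 3.** A *profile* assigns numbers $\mu_i(V)\ge0$, $i\in S$, to every linear space $V$ of forms, so that

$$
V\subset W\Rightarrow\mu_i(V)\le\mu_i(W),\qquad\sum_i\mu_i(V)=\dim V,\qquad\mu_i(Q_i)=1 .
$$

Here a single form stands for its span. For $J\subset S$, write $\mu_J=\sum_{j\in J}\mu_j$.

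The number $\mu_i(V)$ will be the share of the information about $V$ that agent $i$ is the first to disclose.

**Lemma 8.** *Consider a sequence of experiments with the same $S$, the same field $\mathbb K$ and the same matrix $(l_{ij})_{i,j\in S}$. Suppose that each fixed form has entropy at most $(1+o(1))b$, and that*

$$
H(Y_S\mid\Omega)\ge(|S|-o(1))b,\qquad H(M_i)\le(\beta_i+o(1))b\quad(i\in S).
$$

*Then there is a profile with $\beta_i\ge2-\mu_i(Y_i)$ for all $i\in S$.*

*Proof.* The first hypothesis gives $H(V\mid\Omega)\le(\dim V+o(1))b$. Applying it also to a complement of $V$ shows that $H(V\mid\Omega)/b\to\dim V$.

An experiment has finitely many outcomes, so only finitely many broadcast instants up to $t$ are possible. At each of them, give every agent of $S$ a symbol, which is its message or a blank. List the symbols chronologically as $m_1,m_2,\dots$, with a fixed order for ties. There are countably many spaces $V$, so along a subsequence all the limits

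$$
\mu_i(V)=\lim\frac1b\sum_{k:\ m_k\text{ sent by }i}I(m_k;V\mid m_{<k},\Omega)
$$

exist. They are monotone in $V$. The symbols and $\Omega$ determine $Y_S$, so the chain rule gives $\sum_i\mu_i(V)=\dim V$.

A symbol of agent $i$ is a function of $Q_i$, $\Omega$ and the earlier symbols. Hence both $\mu_i(Q_i)$ and the value of $\mu_i$ on the whole space equal

$$
\lim\frac1b\sum_{k:\ m_k\text{ sent by }i}H(m_k\mid m_{<k},\Omega).
$$

These numbers are at most $1$ and sum to $|S|$, so they all equal $1$. Finally,

$$
H(M_i)\ge H(Y_i\mid\Omega)+H(M_i\mid Y_i,\Omega)\ge H(Y_i\mid\Omega)+\sum_{k:\ m_k\text{ sent by }i}H(m_k\mid m_{<k},Y_i,\Omega).
$$

After division by $b$, the right side tends to $1+1-\mu_i(Y_i)$. ∎

Suppose that $r$ is a leader, and take $S$ to be the set of all followers and $\partial=\{r\}$. Then $\Omega$ is constant and $H(Y_S\mid\Omega)=|S|b$. Lemma 7(a) also gives $R_r\ge h$. If $R^*$ is finite, choose schemes whose rate vectors converge and whose total rates tend to $R^*$, with a sufficiently large $t$ for each. Lemmas 7 and 8 yield a profile with

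$$
\frac{R^*}{h}\ge1+\sum_{i\in S}\big(3-\mu_i(Y_i)\big). \tag{8}
$$

**Lemma 9.** *In a profile, let $v_i$, $i\in S$, be forms with $\mu_i(v_i)=1$. They are a basis. Let $w'\ne0$ be obtained from $w=\sum_ic_iv_i$ by deleting the terms indexed by $J$. Then $\mu_J(w')=0$, and for every set $X$ disjoint from $J$,*

$$
\mu_X(w)\le\mu_X(w')\le\mu_X(w)+\mu_J(w). \tag{9}
$$

*Proof.* The span of the $v_i$ has total mass at least $|S|$, so they are a basis. The span of the $v_i$ with $i\notin J$ has all its mass outside $J$. Hence $\mu_J(w')=0$.

Let $W$ be spanned by $w'$ and the $v_j$, $j\in J$. It has dimension $|J|+1$ and mass at least $|J|$ on $J$, so its mass outside $J$ is at most $1$. By monotonicity, $\mu_i(W)=\mu_i(w')$ for $i\notin J$. Since $w\in W$, the differences $\mu_i(w')-\mu_i(w)$, $i\notin J$, are nonnegative. Their sum is $\mu_J(w)$. ∎

In particular, the mass of a form lies on the indices of its nonzero coefficients.

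**Lemma 10.** *Suppose a profile has $\mu_i(Y_i)=1$ for all $i\in S$. Call a cycle in $S$ long if its length is at least three.*

*(a) No long cycle has a gain whose reciprocal is an algebraic integer.*

*(b) If the weights are rational, then in each component of $S$ some prime divides the numerators of the gains of all long cycles.*

*Proof.* Say that a form *belongs to* $i$ if its mass on $i$ is $1$. For $i\neq j$, put

$$
\mathfrak m_{ij}=\{c\in\mathbb K:\ Y_i+cY_j\text{ belongs to }i\}.
$$

This set contains $0$. Deleting terms from $Q_i$ shows that it contains $-p_{ij}$. No form belongs to two agents, so

$$
cf\ne1\qquad(c\in\mathfrak m_{ij},\ f\in\mathfrak m_{ji}). \tag{10}
$$

Let $i,j,k$ be distinct, and let $c\in\mathfrak m_{ij}$, $c'\in\mathfrak m_{jk}$ and $e\in\mathfrak m_{ik}$. Replace two basis forms by $v_i=Y_i+eY_k$ and $v_j=Y_j+c'Y_k$. Then

$$
Y_i+cY_j=v_i+cv_j-(e+cc')Y_k .
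$$

Deleting the last term shows that $Y_i+cY_j+(e+cc')Y_k$ belongs to $i$. Deleting $Y_j$ in the original basis gives $e+cc'\in\mathfrak m_{ik}$.

The case $c'=0$ shows that $w=Y_i+cY_j+eY_k$ belongs to $i$. For $f\in\mathfrak m_{ji}$, it has the two expansions

$$
w=Y_i+c(Y_j+c'Y_k)+(e-cc')Y_k=(1-cf)Y_i+c(Y_j+fY_i)+eY_k .
$$

Deleting the middle term in each gives, altogether,

$$
e\pm cc'\in\mathfrak m_{ik},\qquad \frac e{1-cf}\in\mathfrak m_{ik}. \tag{11}
$$

In particular, $\mathfrak m_{ik}$ contains the additive group generated by $\mathfrak m_{ij}\mathfrak m_{jk}$.

Take a long cycle of gain $\gamma$, and call its first three agents $1,2,3$. Multiplying along the rest of the cycle gives nonzero $c_{12}\in\mathfrak m_{12}$, $c_{23}\in\mathfrak m_{23}$ and $c_{31}\in\mathfrak m_{31}$ with product $\gamma'=\pm\gamma$.

(a) If $c\in\mathfrak m_{12}$, then

$$
c\gamma'=(c\,c_{23})(c_{31}c_{12})\in\mathfrak m_{13}\mathfrak m_{32}\subset\mathfrak m_{12}.
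$$

Hence $\mathbb Z[\gamma]\,c_{12}c_{23}\subset\mathfrak m_{13}$. If $1/\gamma\in\mathbb Z[\gamma]$, this set contains $1/c_{31}$, contrary to (10).

(b) Suppose that, for every prime $p$, the component has a long cycle with $\nu_p(\gamma)\le0$. For such a cycle, (11) with $(i,j,k)=(1,3,2)$ gives

$$
c_{12}/(1-m\gamma')\in\mathfrak m_{12}\qquad\text{for all }m\in\mathbb Z .
$$

Integers approximate $1/\gamma'$ $p$-adically, so $\nu_p$ is unbounded below on $\mathfrak m_{12}$.

Within the component, every $\mathfrak m_{ij}$ has a nonzero element, obtained by multiplying along a path. Unboundedness therefore passes from a pair $(i,j)$ to $(i,k)$ and to $(k,j)$ for any third agent $k$. These moves reach every ordered pair.

For fixed distinct $i,j,k$, the group generated by $\mathfrak m_{ij}\mathfrak m_{jk}$ is thus a subgroup of $\mathbb Q$ on which every $\nu_p$ is unbounded below. After rescaling it to contain $1$, Bézout's identity shows that it contains every negative power of every prime. So it is $\mathbb Q$, which contradicts (10) because $\mathfrak m_{ki}\ne\{0\}$. ∎

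**Proof of Theorem 1.** In Lemma 7, the records together determine $N-1$ independent variables of entropy $b$. Hence $\sum_i(R_i/h-1)\ge N-1$. With Lemma 5, this proves (a).

(Sufficiency in (c).) If $p$ divides all the numerators in a component, every integer polynomial in its gains with zero constant term has $\nu_p>0$. The component is therefore liftable, and (a) applies.

(Necessity in (c), and part (b).) If there is a leader and $R^*=(2N-1)h$, then (8) forces $\mu_i(Y_i)=1$ for every follower. Lemma 10 gives both assertions. ∎

**Proof of Theorem 2.** If $g$ is not an algebraic integer, the ring is liftable and Theorem 1(a) applies. Otherwise $\theta=1+g$ is an algebraic integer of degree $d$, and Lemma 6 gives the upper bound. By (8), it remains to show that, uniformly over profiles,

$$
\frac1n\sum_i\mu_i(Y_i)\le1-\frac1d+o(1). \tag{12}
$$

All deletions below refer to the basis $Q_1,\dots,Q_n$. Write $\Sigma_J=\sum_{j\in J}Q_j$.

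*Part 1: negligible coefficients.* In a set $U$ of followers, choose uniformly at random disjoint $a$-element sets $P_0,\dots,P_{d-1}$ and one further agent $i$. Put

$$
\Gamma=\sum_{s<d}\theta^s\Sigma_{P_s},\qquad\phi_a(c)=\sup\mathbb E\,\mu_i(\Gamma+cQ_i),
$$

where the supremum is over all $n$, all profiles and all $U$ with $|U|>da$. Call $c$ *negligible* if $\phi_a(c)\to0$ as $a\to\infty$. Symmetry between $i$ and the members of $P_s$ gives $\phi_a(\theta^s)\le1/(a+1)$ for $s<d$.

For $1\le a'<a$, choose a uniform $a'$-element subset of each $P_s$. Let $P'$ be their union, $P''$ the rest of $\bigcup_sP_s$, and $\Gamma'$ the part of $\Gamma$ on $P'$. Put $w=\Gamma+cQ_i$ and $u=\Gamma'+c'Q_i$. Their span has total mass at most $2$, so

$$
\mu_i(w-u)\le2-\mu_{P''}(w)-\mu_{P'}(u)=\mu_{P'}(w)+\mu_i(w)+\mu_i(u).
$$

The form $w-u$ results from $\Gamma+(c-c')Q_i$ by deleting $P'$. Using (9) and taking expectations gives

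$$
\phi_a(c-c')\le a'/a+\phi_a(c)+\phi_{a'}(c').
$$

The choice $a'=\lfloor\sqrt a\rfloor$ shows that negligible coefficients form an additive group. Since $\theta^d$ is an integer combination of lower powers, all of $\theta,\dots,\theta^d$ are negligible.

*Part 2: the constant $1/d$.* Fix $k$. Let $J\subset U$ be uniformly random of a given size at most $k$, and choose the $P_s$ uniformly outside $J$. Put $w_s=\Gamma+\theta^{s+1}\Sigma_J$. By (9),

$$
\mathbb E\,\mu_J(w_s)\le k\,\phi_a(\theta^{s+1}),\qquad\mu_{P_s}(w_s)\ge\mu_{P_s}(\Gamma)-\mu_J(w_s).
$$

Deleting all classes other than $P_s$ from $w_s$ leaves $\theta^s(\theta\Sigma_J+\Sigma_{P_s})$. Two more uses of (9) give

$$
\mu_J(\theta\Sigma_J+\Sigma_{U\setminus J})\le\mu_J(\theta\Sigma_J+\Sigma_{P_s})\le1-\mu_{P_s}(\Gamma)+\mu_J(w_s).
$$

Average over $s$, using $\sum_s\mu_{P_s}(\Gamma)=1$, and take $a$ large. There is then a number $n_0$, depending only on $\theta$ and $k$, such that

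$$
\mathbb E\,\mu_J(\theta\Sigma_J+\Sigma_{U\setminus J})\le1-\frac1d+\frac1k\qquad\text{whenever }|U|\ge n_0 . \tag{13}
$$

*Part 3: the ring.* Choose a uniform $k$-element set $X\subset\{2,\dots,n\}$ and a uniform $i\in X$. Put $U=\{i+1,\dots,n\}$ and $J=X\cap U$. As in (6),

$$
gY_i=Q_1+\theta\Sigma_{\{2,\dots,i\}}+\Sigma_U .
$$

Let $w=gY_i+g\Sigma_J$. Deleting $J$ from $gY_i$ or from $w$ gives the same form, and $w$ has coefficient $\theta$ throughout $X$. By (9),

$$
\mu_i(Y_i)\le\mu_i(w)+\mu_J(w)\le\mu_i(\Sigma_X)+\mu_J(\theta\Sigma_J+\Sigma_{U\setminus J}).
$$

The first term on the right has mean $1/k$. Given $i$ and $|J|$, the set $J$ is uniform in $U$, so (13) applies except with probability at most $n_0/(n-1)$. Since $i$ is uniform on $\{2,\dots,n\}$,

$$
\frac1{n-1}\sum_{i=2}^n\mu_i(Y_i)\le1-\frac1d+\frac2k+\frac{n_0}{n-1}.
$$

Letting $n\to\infty$ and then $k\to\infty$ proves (12). ∎

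**Proof of Theorem 3.** Suppose the claim is false. Then there are grids with $N\to\infty$, and systems and schemes on them, with $\sum_iR_i\le(2+o(1))Nh$. For each, take an experiment with $t$ sufficiently large, and put $\beta_i=H(M_i)/b$. Lemma 7(a) gives $\sum_i\beta_i\le(1+o(1))N$.

The records of any set $U$ determine all differences $y_i-y_j$ within $U$, and these have entropy at least $(|U|-1)b$. Taking $U=\{i:\beta_i<1\}$ shows that $\sum_i|\beta_i-1|=o(N)$.

Choose $k=\lfloor\sqrt N/4\rfloor^2$ disjoint $4\times4$ tiles. In each tile, let $S$ be the four central agents and $\partial$ the other twelve. The pairs $(\Omega,Y_S)$ of all tiles together determine all differences among $16k$ agents. Therefore

$$
\sum_{\text{tiles}}\frac{H(Y_S\mid\Omega)}b\ge16k-1-\sum_{\text{tiles}}\sum_{j\in\partial}\beta_j=4k-o(N).
$$

By Lemma 7(c), each term on the left is at most $4+o(1)$. So some tile has $H(Y_S\mid\Omega)/b\to4$ and $\beta_i\to1$ for all $i\in S$. Lemma 8 gives a profile with $\mu_i(Y_i)=1$ on $S$. But $S$ carries a cycle of length four and gain $1/256$, which contradicts Lemma 10(a). ∎

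On every graph with a root, the minimum can be lowered to $(2N-1)h$ by an arbitrarily small change of the weights, as follows.

**Step 1.** Choose a root $r$, a spanning tree in which every other agent hears its parent, and a prime $p$.

**Step 2.** Replace each positive weight between an agent and its parent by a nearby rational number whose $\nu_p$ is the depth of that agent. Replace every other positive weight by a nearby rational number with $\nu_p=N$. Symmetric weights can be kept symmetric, and small changes preserve Assumption 1.

**Step 3.** For $i\ne r$, one now has $\nu_p(p_{ij})\ge0$, with equality only when $j$ is the parent of $i$. Every cycle of $\mathcal G-r$ therefore has $\nu_p(\gamma)>0$. Use the exchange of Lemma 5 and the predictor (4).

**Remark 3.** Suppose there is a leader and a cycle of length at least three. With unit weights, $1/\gamma$ is an integer, so Theorem 1(b) always applies. For general weights, some agent of the cycle hears an agent outside it, and $1/\gamma$ is a nonconstant affine function of that weight. A small change moves $1/\gamma$ into the dense set $\mathbb Z[\sqrt2]$. Together with Steps 1–3, this shows that $R^*$ is discontinuous on a dense subset of the weights satisfying Assumption 1.

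## 5 Examples

The example in [6] has six harmonic oscillators and $\alpha=0.4$, so $h=0.8/\ln2$. Agent $1$ is a root and lies on every cycle. Theorem 1(a) gives $R^*=11h\approx12.7$ bits per unit time for the whole network, including all information carried by event times.

On the pinned ring with $g=1/2$, equations (5) become

$$
3\bar y_1=2q_1+2\bar y_n,\qquad\bar y_i=\bar y_{i-1}+q_i .
$$

For integer inputs the solution is integral, and the last $k$ binary digits of $\bar y_n$ determine the last $k+1$ digits of $\bar y_1$. In each lap, every follower can therefore broadcast one new digit of its own unknown and nothing else.

For $g=1$, the first equation is $2\bar y_1=q_1+\bar y_n$, and this procedure fails in every base. Theorem 2 shows that no other scheme can replace it: a long ring needs about $50\%$ more communication. Table 1 lists further values.

**Table 1.** Limiting minimum rate per agent on the pinned ring

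| Weight $g$ | Arithmetic type | Rate |
|---|---|---|
| $1,\ 2,\ 3,\dots$ | integer | $3h$ |
| $\sqrt2,\ (1+\sqrt5)/2$ | algebraic integer of degree 2 | $5h/2$ |
| $\sqrt[3]2$ | algebraic integer of degree 3 | $7h/3$ |
| $1/2,\ 1.001,\ 1/\sqrt2,\ \ln 2$ | not an algebraic integer | $2h$ |

## 6 Conclusion

The minimum data rate of the protocol (1) has been shown to depend discontinuously on the coupling weights. On long pinned rings it is determined by whether the attachment weight is an algebraic integer, and by its degree. For networks with a leader, rational weights and no cycle of length two, a common prime factor decides whether the baseline $(2N-1)h$ is the minimum. On large grids, unit weights cost strictly more than suitable weights arbitrarily close to them.

The results concern long-run rates with an exact model, and the nearly optimal schemes use long blocks. The lower bounds rely on each prediction being computed from its sender's broadcasts alone. The criterion in the presence of cycles of length two, and the exact rate on grids, remain open.
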